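# UNIFORMLY BOUNDED LEAST SQUARES PROJECTIONS IN LEARNING THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** S.V. Konyagin and V.N. Temlyakov [KT] built estimators independent of the marginal measure from $n$-dimensional spaces $L$ with the following property: for every probability measure $w$, the $L_2(w)$ projection onto $L$ has norm at most $K$ in $L_\infty(w)$. Their example is the space of piecewise constant functions. We ask how far from this example such a space can be. We prove that, up to one common multiplier, the functions of a real space with this property are piecewise constant on a single partition into at most $Kn$ sets. For complex spaces the bound is $CK^2n$. Both bounds have the right order in $K$ and $n$ simultaneously. The real case is settled by comparing volumes. The complex case rests on V.A. Markov's inequality and a theorem of Sylvester–Gallai type.

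## 1. Introduction

Let $X\subset\mathbb R^d$ be a Borel set and let $\rho$ be a probability measure on $X\times[-M,M]$ with marginal $\rho_X$ and regression function $f_\rho$. One wants to recover $f_\rho$ in the $L_2(\rho_X)$ norm from an independent sample $z$ of size $m$. Since $\rho_X$ is unknown, it is desirable to have approximation spaces that behave well for all measures at once.

Throughout the paper $L$ is a linear space of bounded Borel functions on $X$, of dimension $n\ge1$. For a probability measure $w$ on $X$ let $P_L^w$ be the orthogonal projection of $L_2(w)$ onto $L$, and put

$$K(L):=\sup_w\|P^w_L\|_{L_\infty(w)\to L_\infty(w)}.$$

Section 4 of [KT] is based on the assumption

$$K(L_n)\le K,\qquad \dim L_n=n,\qquad n=1,2,\dots. \tag{1.1}$$

Its first result is the following. Here $d(f,L)$ denotes the distance from $f$ to $L$.

**Theorem 1.1 [KT].** *Assume (1.1). Given $m$, $r>0$ and $A\ge A_0(M,K,r)$, one can construct an estimator $f_z$ with the following property. If*

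$$d(f_\rho,L_n)_{L_2(\rho_X)}\le Dn^{-r},\qquad n=1,2,\dots, \tag{1.2}$$

*then $\|f_\rho-f_z\|^2_{L_2(\rho_X)}\le(1+D^2)A(\ln m/m)^{\frac{2r}{1+2r}}$ outside an event of probability at most $\exp(-c(M)A(m(\ln m)^{2r})^{\frac1{1+2r}})$.*

The only example of (1.1) given in [KT] is the space $S(\mathcal P)$ of functions that are constant on each set of a partition $\mathcal P$. It has $K=1$. We want to know what is gained by allowing $K>1$.

Let $\delta_x$ be the functional $f\mapsto f(x)$ on $L$. We divide the points with $\delta_x\ne0$ into *cells*: two points lie in the same cell if their functionals are proportional. Let $N(L)$ be the number of cells, which is infinite for most classical spaces.

Suppose that $N(L)<\infty$. Then some $g\in L$ has no zeros in the cells, and $f/g$ is constant on each cell for every $f\in L$. Adding the common zeros of $L$ to one of the cells, we get a Borel partition $\mathcal P$ of $X$ such that

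$$L\subset g\cdot S(\mathcal P),\qquad \#\mathcal P=N(L). \tag{1.3}$$

If $L$ contains the constants, we can take $g=1$. Our main results are the following two theorems.

**Theorem 1.2.** *For every real space $L$ of dimension $n$,*
$$N(L)\le K(L)\,n.$$

**Theorem 1.3.** *For every complex space $L$ of dimension $n$,*
$$N(L)\le C\,K(L)^2\,n,$$
*where one can take $C=6144$.*

Theorem 1.2 is an equality for $S(\mathcal P)$. The next theorem shows that both estimates have the right order for all values of the parameters.

**Theorem 1.4.** *Let $n\ge2$ and $K\ge1$. There are a real space $L$ and a complex space $L'$ on $[0,1]$, both of dimension $n$, such that $K(L)\le K$, $K(L')\le K$ and*
$$N(L)\ge\frac\pi2(K-1)\lfloor n/2\rfloor,\qquad N(L')\ge\frac{K^2}4\lfloor n/2\rfloor .$$

Thus for large $K$ the best constant in Theorem 1.2 lies between $\pi/4$ and $1$. We have not determined it.

In Section 5 we deduce that, for spaces containing the constants, the hypothesis of Theorem 1.1 implies the same hypothesis for piecewise constants, with a different $D$. We also find the best order of accuracy for linear functions that is compatible with $K(L)\le K$. Finally, we show that nothing is gained by replacing $L_\infty(w)$ with $L_p(w)$, $p\ne2$.

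Let us compare these theorems with known results. The case $K=1$ belongs to the theory of contractive projections, which are weighted conditional expectations ([D], [A]). For finite $X$, the boundedness of all weighted least squares projections is a theorem of Dikin, Stewart and Todd (see [S], [ENV]).

For finite $X$ the space $L$ is the row space of a matrix, and $N(L)$ counts its nonzero pairwise nonparallel columns. This number has been estimated through the *circuit imbalance* $\kappa$, the largest ratio of the moduli of two coefficients in a minimal linear dependence between columns.

**Theorem 1.5 [DEPRS].** *Let $n\ge4$. Then $N(L)\le\pi\kappa n^4$ in the real case and $N(L)\le C\kappa^2n^4$ in the complex case.*

Further estimates of this type are given in [KL]. For integer matrices with maximal minors bounded by $\Delta$, the estimate $O(\Delta n^2)$ is proved in [PGTM]. A qualitative structure theory for rational matrices whose primitive integer minimal dependences have bounded $\ell_1$ norm is developed in [BKKPS].

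By Lemma 2.2 below, $\kappa\le K(L)\le n\kappa$. So Theorem 1.5 gives Theorems 1.2 and 1.3 with $n^4$ in place of $n$, while Theorem 1.2 gives $N(L)\le\kappa n^2$. The application to (1.1) needs an estimate that is linear in $n$. No estimate in terms of $\kappa$ or $\Delta$ has this property, as the following example shows.

Take a connected simple graph with $n+1$ vertices whose longest cycle has length $c$. Orient its edges and let $L$ consist of the functions $uv\mapsto\varphi(u)-\varphi(v)$. Then $N(L)$ is the number of edges, which may be $n(n+1)/2$, while $\kappa=1$. Here $K(L)=c-1$, and Theorem 1.2 becomes the Erdős–Gallai bound $cn/2$ (see [EG]) up to a factor less than 2. In this sense Theorems 1.2 and 1.3 extend that bound from graphs to arbitrary real and complex matrices.

Several ingredients of the proofs have precedents. The two lemmas of Section 2 are essentially known ([BT], [ENV]). Volumes and surface areas of cones determined by a well conditioned matrix were compared in [BDEHN] in order to bound diameters of polyhedra. The inclusion–exclusion formula of Section 4 is a form of the Mayer expansion for a hyperplane arrangement (see [H]). Markov's inequality is used to bound the coefficients of an expansion in an inverse parameter in [CGTV], in a different context. Lemma 4.3 is a counting version of the construction of ordinary flats in [DSW] and [DEPRS].

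## 2. Reduction to interpolation

In this section the scalars are real or complex. A set $\xi=\{\xi^1,\dots,\xi^n\}\subset X$ is *unisolvent* if the functionals $\delta_{\xi^i}$ form a basis of $L^*$. Let $l^\xi_1,\dots,l^\xi_n\in L$ be the dual basis. Consider the largest Lebesgue constant of interpolation,

$$\Lambda(L):=\sup_\xi\,\sup_{x\in X}\sum_{i=1}^n|l_i^\xi(x)|.$$

We write $\|f\|_S:=\sup_{x\in S}|f(x)|$ and $\|f\|_\emptyset:=0$.

**Lemma 2.1.** *Let $\Lambda(L)\le K$. For any $S\subset X$ and $f\in L$ there is $g\in L$ such that $g=f$ on $S$ and $\|g\|_X\le K\|f\|_S$.*

*Proof.* Choose a maximal $S_0\subset S$ with linearly independent functionals and extend it to a unisolvent set $\xi$. Let $g\in L$ be equal to $f$ on $S_0$ and to $0$ on $\xi\setminus S_0$. It has both properties.

**Lemma 2.2.** *We have $K(L)=\Lambda(L)$.*

*Proof.* Fix a unisolvent $\xi$ and $x\notin\xi$. Let $h$ vanish outside $\xi$ and satisfy $|h(\xi^i)|=1$ and $h(\xi^i)l^\xi_i(x)=|l_i^\xi(x)|$. Let $w_\epsilon$ have mass $\epsilon$ at $x$ and mass $(1-\epsilon)/n$ at each $\xi^i$. The Gram matrix of a basis of $L$ is invertible at $\epsilon=0$. Therefore

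$$(P_L^{w_\epsilon}h)(x)\to\sum_i|l_i^\xi(x)|\quad\text{as }\epsilon\to0,$$

and this sum is at most $K(L)$. For $x\in\xi$ the sum equals $1\le K(L)$. Hence $\Lambda(L)\le K(L)$.

Conversely, let $\Lambda(L)<\infty$ and fix $w$. The functions of $L$ that vanish $w$-a.e. form a finite dimensional space, so they all vanish on one set $X'$ of full measure. Let $\varphi_1,\dots,\varphi_k\in L$ be an orthonormal basis of the image of $L$ in $L_2(w)$. We may assume $k\ge1$.

For $\xi\in(X')^k$ put $V(\xi):=\det(\varphi_j(\xi^i))$. If $V(\xi)\ne0$, let $I_\xi h$ be the combination of the $\varphi_j$ that interpolates $h$ on $\xi$. Cramer's rule and the identity

$$\int\det(u_j(\xi^i))\,\overline{\det(\varphi_j(\xi^i))}\,dw^k(\xi)=k!\,\det(\langle u_i,\varphi_j\rangle)$$

give

$$P^w_Lh=\frac1{k!}\int_{V\neq0}(I_\xi h)\,|V(\xi)|^2\,dw^k(\xi),\qquad \frac1{k!}\int|V|^2\,dw^k=1 .$$

When $V(\xi)\neq0$, the values on $X'$ of a function from $L$ are determined by its values on $\xi$. So Lemma 2.1 yields $\|I_\xi h\|_{X'}\le\Lambda(L)\|h\|_\xi$. Also $\|h\|_\xi\le\|h\|_{L_\infty(w)}$ for almost all $\xi$. Thus $K(L)\le\Lambda(L)$, and the lemma is proved.

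We call $(E,L)$ a *$K$-system* if $E$ is a finite set and $L$ is a space of functions on $E$ such that

$$\text{for all } S\subset E,\ f\in L\ \text{ there is } g\in L \text{ with } g|_S=f|_S,\quad \|g\|_E\le K\|f\|_S. \tag{2.1}$$

The system is *simple* if $E\ne\emptyset$ and the functionals $\delta_x$, $x\in E$, are nonzero and pairwise nonproportional. The *rank* of $S\subset E$ is the dimension of the span of $\{\delta_x:x\in S\}$.

Let $K:=K(L)<\infty$. Any finite set of points from different cells can be enlarged to a finite set $E$ of points from different cells that contains a unisolvent set. By Lemmas 2.1 and 2.2, the restriction of $L$ to $E$ is a simple $K$-system of dimension $n$. It is therefore enough to bound $\#E$ for simple $K$-systems.

## 3. The real case

Let $(E,L)$ be a real simple $K$-system of dimension $n$, and let $N:=\#E$. For $\sigma\in\{-1,1\}^E$ define the cone

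$$C_\sigma:=\{f\in L:\ \sigma(x)f(x)>0,\ x\in E\}.$$

**Lemma 3.1.** *If $C_\sigma\neq\emptyset$, then there is $g_\sigma\in L$ such that $1\le\sigma(x)g_\sigma(x)\le K$ for all $x\in E$.*

*Proof.* The polyhedron $\{f\in L:\sigma(x)f(x)\ge1,\ x\in E\}$ is nonempty and contains no line. Let $g_\sigma$ be one of its vertices. The set $S:=\{x:\sigma(x)g_\sigma(x)=1\}$ has rank $n$, so no other function of $L$ agrees with $g_\sigma$ on $S$. Now (2.1) gives $\|g_\sigma\|_E\le K$.

*Proof of Theorem 1.2.* If $n=1$ then $N=1$, so let $n\ge2$. Normalize the Lebesgue measure on $L$ so that $Q:=\{f:\|f\|_E\le1\}$ has volume 1. For $0<t<1$ and nonempty $C_\sigma$ put

$$A_\sigma:=(C_\sigma\cap Q)+tg_\sigma,\qquad T_x:=\{f\in Q:|f(x)|\le t\}.$$

Since $A_\sigma\subset C_\sigma$, the sets $A_\sigma$ are disjoint, and their total volume is 1. By Lemma 3.1, every $f\in A_\sigma$ satisfies $t<|f(x)|\le1+Kt$ on $E$. Hence these sets lie in $(1+Kt)Q$ and do not meet any $T_x$. It follows that

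$$1+\operatorname{vol}\Big(\bigcup_{x\in E}T_x\Big)\le(1+Kt)^n. \tag{3.1}$$

The body $Q$ is convex and symmetric. By Brunn's theorem, the volume of its section $\{f\in Q:f(x)=u\}$ is an even function of $u$ that does not increase for $u\geq 0$. This function vanishes for $|u|>1$. Therefore $\operatorname{vol}(T_x)\ge t$.

For $x\ne y$ the functionals $\delta_x$ and $\delta_y$ are independent, so $\operatorname{vol}(T_x\cap T_y)=O(t^2)$ as $t\to0$. Now (3.1) implies

$$1+Nt-O(t^2)\le(1+Kt)^n .$$

Subtracting 1, dividing by $t$ and letting $t\to0$, we get $N\le Kn$. Theorem 1.2 is proved.

## 4. The complex case

Complex hyperplanes do not divide the space, so there are no cones to translate. We instead estimate, from above and from below, the number of certain subsets of $E$.

A set $F\subset E$ is a *flat* if adding any other point increases its rank. A flat is *free* if its rank equals $\#F$. Let $W_k$ be the number of free flats of rank $k$.

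For the upper estimate we need V.A. Markov's inequality (see [BE, Section 5.2]). It states that a real polynomial of degree at most $n$ that is bounded by 1 on $[-1,1]$ has $k$th derivative bounded there by $\prod_{j=0}^{k-1}(n^2-j^2)/(2j+1)$. Consequently, if $q(t)=\sum_{j=0}^na_jt^j$ and $|q|\le1$ on $[0,1]$, then

$$|a_k|\le\frac{4^k}{(2k)!}\prod_{j=0}^{k-1}(n^2-j^2),\qquad 1\le k\le n. \tag{4.1}$$

**Lemma 4.1.** *For a complex simple $K$-system of dimension $n$ and $1\le k\le n$,*
$$W_k\le\frac{(8K^2n^2)^k}{(2k)!}.$$

*Proof.* There is a Hilbert norm $\|\cdot\|$ on $L$ such that

$$\|f\|_E\le\|f\|\le\sqrt n\,\|f\|_E. \tag{4.2}$$

This is John's theorem. For complex scalars it also follows from [KPUU, Proposition 9]. We use the corresponding Lebesgue measure on each subspace. In complex dimension $j$, the ball $\{\|f\|^2\le s\}$ has volume $\pi^js^j/j!$.

Put $s_0:=K^2n$. For $t\in(0,1]$ let $\mathrm{Prob}_t$ be the uniform distribution on the ball $\{f\in L:\|f\|^2\le s_0/t\}$. Consider the random set

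$$Z(f):=\{x\in E:|f(x)|\le1\}.$$

We claim that its distribution depends polynomially on $t$.

Let $S\subset E$ have rank $j$. Denote

$$L_S:=\{f\in L:f|_S=0\},\qquad Y_S:=\{y\in L_S^\perp:\|y\|_S\le1\}.$$

Then $\{f:S\subset Z(f)\}=Y_S+L_S$. If $y\in Y_S$, then by (2.1) there is $g\in y+L_S$ with $\|g\|_E\le K$. Hence, by (4.2),

$$\|y\|^2\le\|g\|^2\le s_0\le s_0/t .$$

So the subspace $y+L_S$ meets our ball for *every* $y\in Y_S$, and the intersection is a ball of squared radius $s_0/t-\|y\|^2$. Fubini's theorem gives

$$\mathrm{Prob}_t\{S\subset Z(f)\}=\frac{n!}{(n-j)!}\Big(\frac t{\pi s_0}\Big)^j\int_{Y_S}\Big(1-\frac{t\|y\|^2}{s_0}\Big)^{n-j}dy. \tag{4.3}$$

The right side is a polynomial in $t$ of degree at most $n$, and it is divisible by $t^j$.

Let $q(t)$ be the probability that $Z(f)$ is a free flat of rank $k$. By inclusion–exclusion,

$$q(t)=\sum_F\ \sum_{S\supset F}(-1)^{\#(S\setminus F)}\,\mathrm{Prob}_t\{S\subset Z(f)\},$$

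where $F$ runs over the free flats of rank $k$. Thus $q$ is a polynomial of degree at most $n$, and $0\le q\le1$ on $[0,1]$. Since $F$ is a flat, every $S\supsetneq F$ has rank greater than $k$. So only the terms with $S=F$ contribute to the coefficient of $t^k$, and this coefficient is

$$a_k=\frac{n!}{(n-k)!}\,(\pi s_0)^{-k}\sum_F\operatorname{vol}(Y_F).$$

The set $Y_F$ is the preimage of the unit polydisc under the isomorphism $y\mapsto(y(x))_{x\in F}$ from $L_F^\perp$ onto $\mathbb C^k$. By (4.2), the matrix of this map in an orthonormal basis has rows of length at most 1. Hadamard's inequality then gives $\operatorname{vol}(Y_F)\ge\pi^k$. Using (4.1), we obtain

$$W_k\le\frac{(4s_0)^k}{(2k)!}\prod_{j=0}^{k-1}(n+j)\le\frac{(8K^2n^2)^k}{(2k)!}.$$

The lemma is proved.

For $k=1$, Lemma 4.1 gives only $\#E\le4K^2n^2$. We will remove the extra factor $n$ by taking $k$ proportional to $n$.

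In a simple system, a flat of rank 2 is called a *line*. For $x\in E$ let $b(x)$ be $\#E$ minus the number of lines through $x$. These lines, with $x$ removed, partition $E\setminus\{x\}$. Therefore

$$b(x)=1+\sum_{\ell\ni x}(\#\ell-2). \tag{4.4}$$

We use the following result [DEPRS, Theorem 1.13], which sharpens a theorem from [DSW].

**Theorem 4.1 [DEPRS].** *A finite set $S\subset\mathbb C^j$ of affine dimension $j$ contains a point lying on at least $(1-\frac4{j+1})\#S$ of the lines determined by pairs of points of $S$.*

Regard the $\delta_x$ as points of a projective space and pass to an affine chart that contains all of them. We see that every complex simple system has a point $x$ with

$$b(x)\le4\,\#E/\dim L. \tag{4.5}$$

For $\dim L\le4$ this inequality is trivial.

For $F,E'\subset E$, the pair $(E',L')$ with $L':=\{f|_{E'}:f\in L,\ f|_F=0\}$ is called a *minor* of $(E,L)$. A minor of a minor is again a minor. A minor of a $K$-system is a $K$-system, as one sees by applying (2.1) to $S\cup F$.

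**Lemma 4.2.** *Suppose that every simple minor $(E',L')$ of a complex system satisfies $\#E'\le\gamma\dim L'$. Then in every simple minor*
$$\sum_{x\in E'}b(x)\le12\gamma\,\#E' .$$

*Proof.* By (4.5) we can delete the points of $E'$ one at a time so that each deleted point has $b\le4\gamma$ in the system present at that moment. A line that currently has $i\ge2$ points contributes $i-2$ to (4.4) when one of these points is deleted. Summing over all deletions, we get

$$\#E'+\frac12\sum_\ell(\#\ell-1)(\#\ell-2)\le4\gamma\,\#E',$$

where $\ell$ runs over the lines of $(E',L')$. On the other hand,

$$\sum_{x\in E'}b(x)=\#E'+\sum_\ell\#\ell\,(\#\ell-2).$$

It remains to note that $\#\ell\le\frac32(\#\ell-1)$ when $\#\ell\ge3$.

**Lemma 4.3.** *Let $(E,L)$ be a complex simple system with $\#E=N$ and $\dim L=n$. Suppose that the assumption of Lemma 4.2 holds with $\gamma=N/n$. Then for $k:=\lceil n/192\rceil$,*
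$$W_k\ge\frac{(N/4)^k}{k!}.$$

*Proof.* Let $F$ be a flat. Divide $E\setminus F$ into classes according to the proportionality of the functionals $\delta_x$ on $L_F$. Let $\nu(F)$ be the number of classes. In particular, $\nu(\emptyset)=N$.

Suppose that $F$ is free and $\nu(F)\ge3N/4$. Choosing one point from each class gives a simple minor, and we compute $b$ in this minor. The classes contain at most $N$ points in total, so at least $2\nu(F)-N\ge N/2$ of them are singletons. By Lemma 4.2, at most $N/4$ points of the minor have $b>48\gamma$. Hence there are at least $N/4$ singleton classes $\{x\}$ with $b(x)\le48\gamma$.

For each such $x$, the set $F\cup\{x\}$ is a free flat. Its classes correspond to the lines through $x$ in the minor, so

$$\nu(F\cup\{x\})=\nu(F)-b(x)\ge\nu(F)-48\gamma .$$

We start from $F=\emptyset$ and repeat this step. After $j\le k-1$ steps we have $\nu\ge N-48\gamma j\ge3N/4$, because $j<n/192$. Thus $k$ steps can be made, with at least $N/4$ choices at each of them. A free flat of rank $k$ arises from at most $k!$ sequences of choices. This proves the lemma.

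*Proof of Theorem 1.3.* Given a complex simple $K$-system, let $\gamma$ be the largest value of $\#E'/\dim L'$ over its simple minors. It suffices to bound $\gamma$.

Pass to a minor that attains this maximum, and denote its size and dimension by $N$ and $n$. It is a simple $K$-system that satisfies the assumptions of Lemma 4.3. With $k=\lceil n/192\rceil$, Lemmas 4.1 and 4.3 give

$$\Big(\frac N4\Big)^k\le(8K^2n^2)^k\frac{k!}{(2k)!}\le\Big(\frac{8K^2n^2}k\Big)^k .$$

Therefore $\gamma=N/n\le32K^2n/k\le6144K^2$. Theorem 1.3 is proved.

## 5. Some examples and consequences

*Proof of Theorem 1.4.* A space on a finite set can be viewed as a space of step functions on $[0,1]$. For a direct sum of spaces on disjoint sets, the dimensions and the numbers of cells add up. The value of $\Lambda$ is the maximum over the summands, since unisolvent sets are unions of unisolvent sets of the summands. For odd $n$ we let one summand consist of constants. So it is enough to treat $n=2$.

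Given pairwise nonproportional vectors $v_1,\dots,v_k$ in $\mathbb R^2$ or $\mathbb C^2$, consider the space of linear functions restricted to these vectors. It has $k$ cells. Its constant $\Lambda$ is the largest $\ell_1$ norm of the coefficients of some $v_j$ in a basis formed by two of the vectors. For $k=2$ we have $\Lambda=1$, which settles both cases for $K<2$. Let $K\ge2$.

In the real case put $k:=\lfloor\pi(K-1)/2\rfloor+1$ and $v_j:=(\cos(\pi j/k),\sin(\pi j/k))$. Two of these vectors form an angle $\phi\in[\pi/k,\pi-\pi/k]$. The coefficients of a unit vector in this basis have $\ell_1$ norm of the form

$$\frac{|\sin(\phi-\theta)|+|\sin\theta|}{\sin\phi}\le\max\Big(\frac1{\sin(\phi/2)},\frac1{\cos(\phi/2)}\Big)\le\frac1{\sin(\pi/(2k))}.$$

Since $1/\sin u\le1/u+1-2/\pi$ on $(0,\pi/2]$, we get $\Lambda\le1+2(k-1)/\pi\le K$.

In the complex case extend the standard basis to a maximal set of unit vectors with $|\det(v_i,v_j)|\ge2/K$ for $i\ne j$. By Cramer's rule $\Lambda\le K$. By maximality, the sets $\{u:|\det(u,v_j)|<2/K\}$ cover the unit sphere of $\mathbb C^2$. Each has normalized measure $4/K^2$, so $k\ge K^2/4$. An application of Lemma 2.2 finishes the proof.

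We now return to the real spaces of Theorem 1.1.

**Corollary 5.1.** *Let the spaces $L_n$ contain the constants and satisfy (1.1). Then there are Borel partitions $\mathcal P_j$ of $X$ with $\#\mathcal P_j\le j$, independent of $\rho$, such that (1.2) implies*
$$d(f_\rho,S(\mathcal P_j))_{L_2(\rho_X)}\le\max(D,M)(2K)^rj^{-r},\qquad j=1,2,\dots.$$

*Proof.* For $j\ge K$ put $n:=\lfloor j/K\rfloor\ge j/(2K)$ and let $\mathcal P_j$ be the partition into the cells of $L_n$. Then $L_n\subset S(\mathcal P_j)$, and $\#\mathcal P_j\le j$ by Theorem 1.2. For $j<K$ take $\mathcal P_j=\{X\}$ and use $|f_\rho|\le M$.

Without the constants, the multiplier in (1.3) can be fitted to one target function. It cannot be fitted to two.

**Theorem 5.1.** *Let $L$ be a real $n$-dimensional space on $[0,1]$ with $K(L)\le K$. Then, with distances taken in $L_2[0,1]$,*
$$d(1,L)^2+d(x,L)^2\ge\frac1{60K^2n^2}.$$
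*For every even $n$ and every $K\ge1$ there is such a space for which the left side is at most $4/(3K^2n^2)$.*

*Proof.* Let $u,v\in L$, and let $A$ be a set of the partition (1.3), of Lebesgue measure $|A|$. For $x\in A$ the points $(u(x),v(x))$ lie on one line through the origin. Let $(a,b)$ be a unit vector on this line. Then

$$(1-u(x))^2+(x-v(x))^2\ge(ax-b)^2,\qquad x\in A.$$

If $a^2\ge1/5$, the integral of the right side over $A$ is at least $a^2|A|^3/12\ge|A|^3/60$. If $a^2<1/5$, then $|ax-b|\ge1/\sqrt5$ on $[0,1]$, and the same lower bound holds. Finally, Theorem 1.2 gives

$$\sum_A|A|^3\ge N(L)^{-2}\ge(Kn)^{-2}.$$

For the second statement put $k:=\lfloor(K+3)/2\rfloor\ge K/2$. The affine functions on $\{1,\dots,k\}$ form a space with $\Lambda\le2k-3\le K$. Place the direct sum of $n/2$ copies of this space on $kn/2$ consecutive equal subintervals of $[0,1]$. The resulting space contains $1$. It also contains the step function that equals $x$ at the midpoints of the subintervals, whose squared distance from $x$ is $1/(3k^2n^2)\le 4/(3K^2n^2)$. The theorem is proved.

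In particular, real spaces $L_n$ that approximate both $1$ and $x$ with error $O(n^{-r})$ must have $K(L_n)\ge cn^{r-1}$ for some $c>0$.

One may try to weaken (1.1) by changing the norm. Put

$$K_p(L):=\sup_w\|P_L^w\|_{L_p(w)\to L_p(w)}.$$

**Proposition 5.1.** *Let $1\le p\le\infty$, $p\ne2$, and $\theta:=|1-2/p|$. Then*
$$\tfrac14K(L)^\theta\le K_p(L)\le K(L)^\theta .$$

*Proof.* The projections are self-adjoint, so we may assume $2<p<\infty$. The upper estimate follows from the Riesz–Thorin theorem.

For the lower estimate take a unisolvent $\xi$ and a point $x$ with $A:=\sum_i|c_i|>1$, where $c_i:=l_i^\xi(x)$. If there are none, then $K(L)=1$ and there is nothing to prove. Let $w$ have mass $|c_i|$ at $\xi^i$ and mass $1/A$ at $x$. Normalizing $w$ does not change operator norms.

In $L_2(w)$ the space $L$ is the hyperplane $f(x)=\sum_ic_if(\xi^i)$. It has a normal vector $u$ with $|u(\xi^i)|=1$ and $|u(x)|=A$. Then $\|u\|_2^2=2A$, and both $\|u\|_p$ and $\|u\|_{p'}$ are at least $A^{1-1/p}$. Hence

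$$\|I-P^w_L\|_{L_p(w)\to L_p(w)}=\frac{\|u\|_p\|u\|_{p'}}{\|u\|_2^2}\ge\frac{A^\theta}2 .$$

The left side is at most $1+K_p(L)\le2K_p(L)$. We take the supremum over $\xi$ and $x$ and use Lemma 2.2. The proposition follows.

Thus for every $p\neq2$ we have $N(L)\le(4K_p(L))^{1/\theta}n$ in the real case and $N(L)\le C(4K_p(L))^{2/\theta}n$ in the complex case. By Theorem 1.4, neither exponent can be lowered.
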